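**Mathematics**

Claude

*Autonomous unpublished manuscript*

# On the Exact Minimax Error of Quantile Recovery from Transformed Moments under Local Smoothness

**ABSTRACT.** The quantile function of a positive random variable is to be recovered on $[\delta,1-\delta]$, $0<\delta<1/2$, from the transformed moments of orders $0,\dots,\alpha$. A bound is imposed on the second moment of the variable, and the $r$-th derivative of the quantile function, $r\ge2$, is bounded by $M$ on this interval only. It is shown that the minimax error in sup-norm is asymptotically equal to
$$\frac{M}{r!}\Big(\frac{2r\sqrt{\delta(1-\delta)}}{\pi}\,\frac{\log\alpha}{\alpha}\Big)^r .$$
Thus no procedure, linear or not, attains the order $\alpha^{-r}$ uniformly. If smoothness of order $s<r$ is also imposed on a larger interval, the factor $2r$ becomes $2(r-s)$ and the logarithm remains. For the empirical transformed moments of a sample of size $n$, the minimax risk has the order $(\log\alpha/\alpha)^r+n^{-1/2}$. Hence a number of moments of order $n^{1/(2r)}\log n$ is necessary and sufficient for the rate $n^{-1/2}$. Two examples are constructed.

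**Key words:** quantile function, transformed moments, L-moments, optimal recovery, minimax lower bound

Let $X$ be a positive random variable with an absolutely continuous distribution function (*df*) $F$ and quantile function $Q$. Its transformed moments $m_F^+=\{m^+(j,F),\ j=0,\dots,\alpha\}$ and their empirical versions $m^+_{\hat F_n}$ are given by
$$m^+(j,F)=\int_0^1Q(t)\,t^j\,dt,\qquad m^+(j,\hat F_n)=\frac1n\sum_{i=1}^nX_{(i)}\Big(\frac in\Big)^j. \tag{1}$$
Here $X_{(1)}\le\dots\le X_{(n)}$ is an ordered i.i.d. sample from $F$. The first $\alpha+1$ L-moments [1] and the first $\alpha+1$ frequency moments $\int_0^\infty(1-F)^j$ of [2] are linear combinations of the quantities (1), both in the population and in the sample. Our lower bounds therefore apply to them as well.

Sborshchikovi [3] approximates $Q$ by its integral $Q_\alpha^+$ against a beta density, which is computable from $m_F^+$. Assuming that $EX^2<\infty$ and that $Q$ has two continuous derivatives on $[\delta,1-\delta]$, he states a bound of order $1/\alpha$ in the sup-norm on the same interval. He also proposes $2Q^+_{2\alpha}-Q^+_\alpha$ to improve the rate, and studies the consistency of the empirical version of $Q^+_\alpha$. Related constructions appear in [2, 4], and the $L^2$ error of truncated L-moment expansions is studied in [5]. These results concern particular procedures.

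Recovery of a locally smooth function from global coefficients is also the subject of the literature on the Gibbs phenomenon. Gottlieb and Shu [6] obtain exponential accuracy on an interval of analyticity. The mollifiers surveyed by Tadmor [7] give high accuracy at a sufficient distance from the singularities. The lower bounds of Adcock, Hansen and Shadrin [8] apply to methods subject to a stability requirement.

The aim of this note is to find the best accuracy of all procedures based on (1) when, as in [3], smoothness is assumed on the interval where the error is measured. Values of $Q$ at $\alpha$ equally spaced points of that interval would give the order $\alpha^{-r}$. We show that the moments lose the factor $(\log\alpha)^r$, even when they are known exactly and no stability is required. In view of [7], an upper bound with a logarithmic loss is to be expected. To our knowledge, the necessity of this loss, its exact constant, and the lower bound for empirical moments are new.

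Fix $0<\delta<1/2$ and put $b=1-\delta$, $I=[\delta,b]$. By $\|\cdot\|_\delta$ we denote the sup-norm on $I$. Fix also an integer $r\ge2$, a real number $s\in[0,r)$ and positive numbers $B,M,M_1$. Let $\mathcal Q$ be the class of quantile functions of absolutely continuous distributions on $(0,\infty)$ such that

(a) $EX^2=\int_0^1Q^2\le B^2$;

(b) the restriction of $Q$ to $I$ belongs to $C^r(I)$, and $\|Q^{(r)}\|_\delta\le M$;

(c) if $s>0$, the $C^s$ norm of $Q$ on $[\delta/2,1-\delta/2]$ (the Hölder norm for noninteger $s$) is at most $M_1$.

The assumptions of [3] correspond to $r=2$, $s=0$. Throughout,
$$L=(r-s)\log\alpha,\qquad d=\frac{2\sqrt{\delta(1-\delta)}}{\pi}\,\frac L\alpha,\qquad \rho_\alpha=\frac{Md^{\,r}}{r!}. \tag{2}$$
Constants $C$ may depend on the class and on fixed auxiliary parameters such as $\varepsilon$, but not on $\alpha$, $n$, $Q$ or the point of estimation.

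## Results

Define the minimax error of approximation
$$R_\alpha=\inf_A\sup_{Q\in\mathcal Q}\|A(m_F^+)-Q\|_\delta ,$$
where $A$ ranges over all maps from $\mathbb R^{\alpha+1}$ to functions on $I$. Let $R_\alpha(x)$ be the same quantity for the error at a single point $x$.

**Theorem 1.** *For the class $\mathcal Q$, as $\alpha\to\infty$,*

(i) $R_\alpha=(1+o(1))\rho_\alpha$;

(ii) $R_\alpha(b-\lambda d)=\{(1-\lambda)_+^r+o(1)\}\rho_\alpha$ *for each fixed $\lambda\ge0$;*

(iii) *for each $\varepsilon>0$ there is a linear procedure whose error on $[\delta+(1+\varepsilon)d,\ b-(1+\varepsilon)d]$ is $O(\alpha^{-r})$, uniformly over $\mathcal Q$.*

In particular, for $r=2$ and $s=0$,
$$R_\alpha\sim\frac{8M\delta(1-\delta)}{\pi^2}\,\frac{\log^2\alpha}{\alpha^2}.$$
The leading term in (ii) is the error of Taylor extrapolation from $b-d$. To first order and in the worst case, the moments add nothing to this extrapolation in the layer $[b-d,b]$.

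For the empirical moments put
$$R_{\alpha,n}=\inf_A\sup_{Q\in\mathcal Q}E\|A(m^+_{\hat F_n})-Q\|_\delta ,$$
where $A$ is measurable.

**Theorem 2.** *For the class $\mathcal Q$ there is $c>0$, and for each $\varepsilon>0$ there are $\alpha_0$ and $C$, such that for all $\alpha\ge\alpha_0$ and $n\ge1$*
$$\max\{(1-\varepsilon)\rho_\alpha,\ cn^{-1/2}\}\le R_{\alpha,n}\le(1+\varepsilon)\rho_\alpha+Cn^{-1/2}. \tag{3}$$
*Consequently, $R_{\alpha_n,n}=O(n^{-1/2})$ if and only if $\liminf_{n\to\infty}\alpha_n/(n^{1/(2r)}\log n)>0$.*

The upper bounds are obtained with linear procedures. The lower bounds use only quantile functions from $C^\infty[0,1]$.

The constant comes from the following fact. A function of exponential type one that is bounded by $1$ needs a distance of about $2L/\pi$ to rise from the level $e^{-L}$, held on a half-line, to a level near $1$. Lemma 1 shows that this distance suffices, and Lemma 2 shows that it is necessary.

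**Lemma 1.** *Let $\varepsilon>0$. For all large $L$ there is a real Schwartz function $W$, with Fourier transform supported in $[-1,1]$, such that $\int W=1$, $\int z^jW(z)\,dz=0$ for $0<j<r$, and for every $k$*
$$|W(z)|\le \frac{C_k}{(1+|z|)^{k}}\quad(z\in\mathbb R),\qquad |W(z)|\le \frac{C_ke^{-L}}{(1+|z|)^{k}}\quad\Big(z\ge(1+\varepsilon)\frac{2L}\pi\Big). \tag{4}$$
*The constants $C_k$ do not depend on $L$.*

**Proof.** Put $\mu=(1+\varepsilon/2)L/\pi$ and $\nu=\lfloor\mu^{3/4}\rfloor$. Let $Y$ have the beta density $c_\nu(1-y^2)^\nu$ on $(-1,1)$, so that $c_\nu\le C\sqrt\nu$ and $EY^2=1/(2\nu+3)$. Define
$$g(z)=c_\nu\int_{-1}^1e^{i(z-2\mu)y}\Big(\frac{1+y}{1-y}\Big)^{i\mu}(1-y^2)^\nu\,dy .$$
This is the classical integral for a Coulomb wave function (see [9], Ch. 14), shifted and renormalized.

On the real line $g$ is real and $|g|\le1$. For $|y|\le1/2$ the phase of the integrand is $zy+O(\mu|y|^3)$. Since $Y=O_P(\mu^{-3/8})$, we get $g(z)\to1$ for each fixed $z$ as $L\to\infty$.

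Fix $\omega<\pi$ with $\omega(1+\varepsilon/2)>\pi$. Move the path of integration to the circular arc in the upper half-plane on which $\arg\frac{1+y}{1-y}=\omega$. On this arc the second factor has modulus $e^{-\omega\mu}$, and for $z\ge2\mu$ the first has modulus at most $1$. As $\nu=o(L)$, for large $L$
$$|g(z)|\le C^{\nu}e^{-\omega\mu}\le e^{-L},\qquad z\ge2\mu .$$

Let $\tau=(1+\varepsilon/2)/(1+\varepsilon)$. Fix a nonzero Schwartz function $S\ge0$ with Fourier transform supported in $[\tau-1,1-\tau]$. Put $W(z)=g(\tau z)S(z)q(z)$, where $q$ is a polynomial of degree less than $r$. The moment conditions form a linear system for the coefficients of $q$. By dominated convergence its matrix tends to the positive definite matrix $(\int z^{i+j}S)_{0\le i,j<r}$. So for large $L$ the system has a solution, which stays bounded, and (4) follows. ∎

**Lemma 2.** *Let $L\ge2e^3$, and let $H$ be an entire function of exponential type at most $1$ that is bounded on $\mathbb R$. Assume that every closed real interval of length $L^{-2}$ contains a point where $|H|\le1$, and that every such interval in $[0,\infty)$ contains a point where $|H|\le e^{-L}$. Then for $0<\kappa<1$*
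$$|H(x)|\le2e^{-c(\kappa)L}\quad\text{for }x\ge-\frac{2\kappa L}\pi,\qquad\text{where } c(\kappa)=\frac2\pi\int_\kappa^1\sqrt{\frac1y-1}\;dy>0 .$$

**Proof.** Put $a=2L/\pi$ and $\Sigma=(-\infty,-a]\cup[0,\infty)$. In the upper half-plane let
$$\Phi(z)=\int_{-a}^z\sqrt{1+a/\zeta}\;d\zeta,\qquad u=\operatorname{Im}\Phi ,$$
with the principal root. The integrand is the local form of the equilibrium density for an external field with a jump; compare Charlier and Deaño [10, Proposition 4.3].

Extend $u$ continuously to $\mathbb C$ by $u(\bar z)=u(z)$. Then $u=0$ on $(-\infty,-a]$ and
$$u(x)=-\int_{|x|}^a\sqrt{a/y-1}\;dy,\qquad -a\le x\le0 .$$
Hence $u$ is nonincreasing on $\mathbb R$, $u(-\kappa a)=-c(\kappa)L$, and $u=-\pi a/2=-L$ on $[0,\infty)$. Since $\Phi$ is purely imaginary on $(-a,0)$, the reflection principle shows that $u$ is harmonic off $\Sigma$. At infinity $\Phi(z)=z+\frac a2\log z+O(1)$, so $u(z)-|\operatorname{Im}z|$ is bounded.

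By the Phragmén–Lindelöf theorem, $|H(z)|\le e^{|\operatorname{Im}z|}\sup_{\mathbb R}|H|$. Thus $\log|H|-u$ is subharmonic and bounded above in $\mathbb C\setminus\Sigma$. The maximum principle, with the single exceptional boundary point $\infty$, gives
$$|H(z)|\le Ve^{u(z)}\quad(z\in\mathbb C),\qquad V=\sup_\Sigma|H|e^{-u}<\infty .$$

It remains to show that $V\le2$. We have $|\Phi'(\zeta)|\le1+\sqrt{a/|\zeta|}$, and the integral of $|\zeta|^{-1/2}$ over a segment of length $1/L$ is at most $2\sqrt{2/L}$. Therefore $|u(z)-u(x)|\le3$ for real $x$ and $|z-x|\le1/L$. Cauchy's estimate gives $|H'(x)|\le e^3LVe^{u(x)}$.

The function $u$ is constant on each component of $\Sigma$. Each $x\in\Sigma$ is within $L^{-2}$ of a point of the same component where $|H|e^{-u}\le1$. Hence $V\le1+e^3V/L$, and $V\le2$. ∎

**Proof of Theorems 1 and 2.** Fix $0<\varepsilon<1/4$ and let $\alpha$ be large. Put $t(\theta)=\sin^2(\theta/2)$, and define $\theta_x\in(0,\pi)$ by $t(\theta_x)=x$. Since $t'(\theta_x)=\sqrt{x(1-x)}$, we have, uniformly for bounded real $\lambda$,
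$$\alpha(\theta_b-\theta_{b-\lambda d})=(\lambda+o(1))\,2L/\pi . \tag{5}$$

*Step 1. Approximation away from the endpoints.* Consider the even $2\pi$-periodic function $f(\theta)=Q(t(\theta))|\sin\theta|$. Monotonicity and (a) give $(1-t)Q^2(t)\le B^2$, so $0\le f\le2B$. Since $Q$ and $Q^{(r)}$ are bounded by $C$ on $I$, so are the intermediate derivatives.

Let $I'=[\delta+(1+2\varepsilon)d,\ b-(1+2\varepsilon)d]$. For $x\in I'$ with $x\ge1/2$ put
$$\bar Q(x)=\frac1{\sin\theta_x}\int_{\mathbb R}W(z)f\Big(\theta_x+\frac z\alpha\Big)dz=\int_0^1K_x(t)Q(t)\,dt, \tag{6}$$
where
$$K_x(t(\theta))=\frac{2\alpha}{\sin\theta_x}\sum_{l\in\mathbb Z}\sum_\pm W\big(\alpha(\pm\theta+2\pi l-\theta_x)\big).$$
For $x<1/2$ we use $W(-z)$ instead, and all estimates are symmetric. By the Poisson formula the double sum is an even trigonometric polynomial of degree at most $\alpha$. Thus $K_x$ is an algebraic polynomial of degree at most $\alpha$, and $\bar Q(x)$ is a linear function of $m_F^+$.

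Let $\Delta(y)$ be the difference between $f(\theta_x+y)$ and its Taylor polynomial of degree $r-1$ at $y=0$. For $|y|$ bounded away from zero, $|\Delta(y)|\le C|y|^r$ because $f$ is bounded. Using (b) and (c) for small $|y|$, we obtain
$$|\Delta(y)|\le C|y|^r\quad(y\le\theta_b-\theta_x),\qquad|\Delta(y)|\le C(|y|^s+|y|^r)\quad(y>\theta_b-\theta_x).$$
By (5), $\alpha(\theta_b-\theta_x)\ge(1+\varepsilon)2L/\pi$. Lemma 1 now yields
$$\sup_{I'}|\bar Q-Q|\le C(\alpha^{-r}+e^{-L}\alpha^{-s})=2C\alpha^{-r}. \tag{7}$$
This proves Theorem 1(iii).

*Step 2. The sampling error.* Assume $\alpha\le n^{1/3}$. The statistic $\bar Q_n(x)=n^{-1}\sum_iX_{(i)}K_x(i/n)$ is a linear function of $m^+_{\hat F_n}$.

Write $X_i=Q(U_i)$ with independent uniform $U_i$. Let $G_n$ be their empirical *df* and $D_n=\sup_{0\le t\le1}|G_n(t)-t|$. We use the Dvoretzky–Kiefer–Wolfowitz inequality $P(D_n>y)\le2e^{-2ny^2}$ (see [11]). For $(i-1)/n<t\le i/n$ put $Q_n(t)=X_{(i)}$, and note that $|U_{(i)}-t|\le D_n$. Put also $B_n^2=\int Q_n^2$, so that $EB_n^2\le B^2$.

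By (4), $|K_x(t(\theta))|\le C_k\alpha(1+\alpha|\theta-\theta_x|)^{-k}$ on $[0,\pi]$. This trigonometric polynomial therefore has $L^2$ norm $O(\alpha^{1/2})$, and by Parseval's identity its derivative has $L^2$ norm $O(\alpha^{3/2})$. The same bound follows for $K_x'$ on $[\delta/2,1-\delta/2]$. On the two remaining intervals $|K_x|\le C\alpha^{-2}$, and Markov's inequality for polynomials gives $|K_x'|\le C$ there. Hence
$$\Big|\bar Q_n(x)-\int_0^1K_xQ_n\Big|\le\frac1n\int_0^1|K_x'|\,Q_n\le\frac{CB_n\alpha^{3/2}}n\le\frac{CB_n}{\sqrt n}. \tag{8}$$

Let $f_n(\theta)=Q_n(t(\theta))|\sin\theta|$, so that $0\le f_n\le2B_n$. Fix a small $c'>0$ depending on $\delta$. On the event $D_n\le1/\alpha$, the value of $|f_n-f|$ at $\theta_x+z/\alpha$ is at most

- $CD_n$ for $-c'\alpha\le z\le(1+\varepsilon)2L/\pi$, by (5) and (b);
- $C\{D_n+(1+B_n)\alpha^{-s}\}$ for $(1+\varepsilon)2L/\pi<z\le c'\alpha$, by (c), or trivially if $s=0$;
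- $2(B+B_n)$ for $|z|>c'\alpha$.

By (4), on this event $|\int K_x(Q_n-Q)|\le C\{D_n+(1+B_n)\alpha^{-r}\}$. The complementary event has probability at most $2\exp(-2n^{1/3})$, and on it the integral is at most $C(1+B_n)$. Together with (7), (8) and the Cauchy–Schwarz inequality, this gives
$$E\sup_{I'}|\bar Q_n-Q|\le C(\alpha^{-r}+n^{-1/2}). \tag{9}$$

*Step 3. Extrapolation.* To the right of $I'$, continue $\bar Q$ by its Lagrange polynomial with the $r$ nodes $b-(1+j\varepsilon)d$, $j=2,\dots,r+1$. Proceed symmetrically on the left, and likewise for $\bar Q_n$. The interpolation weights are bounded by a constant depending only on $r$ and $\varepsilon$. By the remainder formula, the error at $b-\lambda d$, $0\le\lambda\le1+2\varepsilon$, is at most
$$(1-\lambda+(r+1)\varepsilon)^r\rho_\alpha+C\sup_{I'}|\bar Q-Q| .$$

Since $\alpha^{-r}=o(\rho_\alpha)$ and $\varepsilon$ is arbitrary, (7) gives the upper bounds in Theorem 1, and (9) gives the upper bound in (3) for $\alpha\le n^{1/3}$. If $\alpha>n^{1/3}$, use only the moments up to order $\alpha'=\lfloor n^{1/3}\rfloor$; then $\rho_{\alpha'}=O(n^{-1/2})$ because $r\ge2$. For the finitely many $n$ with $\alpha'<\alpha_0$, use the zero estimate and enlarge $C$.

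*Step 4. A family of alternatives.* We treat exact and empirical moments together, assuming for now that $n\ge\alpha^{7/2}$ in the second case. For a function $\psi$ and a real polynomial $P$ of degree at most $\alpha$ put, respectively,
$$\Lambda(\psi,P)=\int_0^1\psi P\qquad\text{or}\qquad\Lambda(\psi,P)=\frac1n\sum_{i=1}^n\psi(U_{(i)})P(i/n).$$
The data are equivalent to the functional $\Lambda(Q,\cdot)$. For fixed $U_1,\dots,U_n$ it depends linearly on $Q$.

Let $\kappa=1-\varepsilon/2$ and $\gamma=(r-s)c(\kappa)$. Fix $0<\eta<\min\{1/6,\ \gamma/(r+5)\}$ and put
$$N=\lfloor\alpha^{1+\eta}\rfloor,\qquad w=\alpha^{-1+2\eta},\qquad t_k=t(k\pi/N).$$
The cells $J_k=[t_{k-1},t_k]$, $1\le k\le N$, have lengths $\ell_k=\sin\frac\pi{2N}\sin\frac{(2k-1)\pi}{2N}$. Therefore
$$N^{-2}\le\ell_k\le2/N,\qquad\min(\ell_k,\ell_{k+1})\ge\sqrt{t_k(1-t_k)}/N\quad(0<k<N). \tag{10}$$
Call $k$ *outer* if $J_k\subset[b,t(\theta_b+3w)]$. There are $O(\alpha^{3\eta})$ outer indices. Put $\sigma_k=\alpha^{-4\eta}\ell_k^s$ for outer $k$, and $\sigma_k=\alpha^{-4\eta}\ell_k^r$ otherwise.

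Fix three functions from $C^\infty(\mathbb R)$:

- $\phi\ge0$, with compact support in $(0,1)$ and $\int\phi=1$;
- $\Psi$, zero on $(-\infty,0]$ and constant on $[1,\infty)$, with $\Psi'\ge|\phi'|$;
- $\chi$, supported in $[\varepsilon-1,1]$, with $0\le\chi^{(r)}\le1-\varepsilon$ on $(-\infty,0]$ and $\chi^{(r)}=1-\varepsilon$ on $[2\varepsilon-1,0]$.

Let $\phi_k(t)=\phi((t-t_{k-1})/\ell_k)$, and define $\Psi_k$ in the same way. For $\zeta\in[-1,1]^N$ put
$$h(t)=Md^{\,r}\chi\Big(\frac{t-b}d\Big),\qquad Z_\zeta=\sum_{k=1}^N\zeta_k\sigma_k\phi_k,$$
$$Q_{\pm,\zeta}(t)=c_0t+\sum_{k\text{ outer}}\sigma_k\Psi_k(t)\pm h(t)+Z_\zeta(t). \tag{11}$$
Here $c_0>0$ is so small that $c_0t$ satisfies (a) and (c) with strict inequalities.

We check that $Q_{\pm,\zeta}\in\mathcal Q$ for large $\alpha$. For outer $k$ we have $\Psi_k'+\zeta_k\phi_k'\ge0$, while $h'$ and the derivatives of the other bumps tend to zero uniformly. So $Q'_{\pm,\zeta}\ge c_0/2$. As $Q_{\pm,\zeta}(0)=0$, this is the quantile function of an absolutely continuous distribution on $(0,\infty)$.

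The last three terms of (11) have $C^s$ norms on $[0,1]$ (sup-norms if $s=0$) of orders $O(\alpha^{-\eta})$, $O(d^{\,r-s})$ and $O(\alpha^{-4\eta})$. The last bound uses the disjointness of the supports of the $\phi_k$. Thus (a) and (c) hold. On $I$ the outer terms vanish and $|Q^{(r)}_{\pm,\zeta}|\le(1-\varepsilon)M+C\alpha^{-4\eta}$, which gives (b). Moreover,
$$\|Z_\zeta\|_\delta\le C\alpha^{-r},\qquad h(b-\lambda d)\ge(1-\varepsilon)(1-2\varepsilon-\lambda)_+^r\,\rho_\alpha\quad(\lambda\ge0). \tag{12}$$

*Step 5. The bumps reproduce the moments of $h$.* In the empirical case let $\mathcal E$ be the event that
$$t_{k-1}\le G_n(t_k)\le t_{k+1}\quad(0<k<N),\qquad\Lambda(\phi_k,1)\ge\ell_k/2\quad(1\le k\le N).$$
By (10) and Chebyshev's inequality, each condition fails with probability at most $CN^2/n$. Hence $P(\mathcal E)\ge1-C\alpha^{3\eta-1/2}\to1$. We work on $\mathcal E$, with the $U_i$ distinct. Then $U_{(i)}\in J_k$ implies that $i/n=G_n(U_{(i)})$ lies in the union $J_k^*$ of $J_k$ and its neighbours. In the exact case $\Lambda(\phi_k,1)=\ell_k$ and no event is needed.

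We claim that, with nonrandom $e_\alpha\to0$,
$$|\Lambda(h,P)|\le e_\alpha\max_k\sigma_k|\Lambda(\phi_k,P)|\qquad\text{whenever }\deg P\le\alpha . \tag{13}$$
By homogeneity it suffices to bound the left-hand side by $e_\alpha$ when the maximum is at most $1$. The ratio $\Lambda(\phi_k,P)/\Lambda(\phi_k,1)$ is an average of values of $P$ on the interval $J_k^*$. So $J_k^*$ contains a point where $|P|\le2/(\sigma_k\ell_k)$.

Let $p(\theta)=P(t(\theta))$. Any closed real interval $T$ of length $4\pi/N$ contains three consecutive cells of the grid $\pi\mathbb Z/N$. The map $t$ sends the middle one onto some $J_k$ and their union onto $J_k^*$. Near $b$ we have $\ell_k\asymp1/N$, and also $N^{s-r}\le e^{-L}$. Therefore, with $\Gamma=C\alpha^{4\eta}N^{r+1}\ge1$, the interval $T$ contains a point at which
$$|p|\le\begin{cases}2\alpha^{4\eta}N^{2r+2}&\text{for every }T,\\ \Gamma&\text{if }T\subset[\theta_b-3w,\ \theta_b+3w],\\ \Gamma e^{-L}&\text{if }T\subset[\theta_b,\ \theta_b+3w].\end{cases} \tag{14}$$

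Fix an integer $m$ such that $2\alpha^{4\eta}N^{2r+2}\alpha^{-m\eta}\le e^{-L}$ for large $\alpha$. Put $\beta=\alpha+m\alpha^{1-\eta}$ and
$$H(z)=\frac1\Gamma\,p\Big(\theta_b+\frac z\beta\Big)\left(\frac{\sin(\alpha^{1-\eta}z/\beta)}{\alpha^{1-\eta}z/\beta}\right)^m .$$
This function has exponential type at most $1$ and is bounded on $\mathbb R$. Its last factor has modulus at most $1$ on $\mathbb R$, and at most $\alpha^{-m\eta}$ for $|z|\ge\beta w$.

An interval $T$ not contained in $[\theta_b-3w,\theta_b+3w]$ lies at distance at least $w$ from $\theta_b$. For it, the first line of (14) gives a point with $|H|\le e^{-L}$. The other intervals are covered by the last two lines. Since $4\pi\beta/N\le L^{-2}$, Lemma 2 applies and yields $|H(z)|\le2\alpha^{-\gamma}$ for $z\ge-2\kappa L/\pi$. The last factor of $H$ tends to $1$ uniformly on $[-L,L]$, so
$$|p(\theta_b+z/\beta)|\le4\Gamma\alpha^{-\gamma},\qquad-2\kappa L/\pi\le z\le L . \tag{15}$$

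The quantity $\Lambda(h,P)$ involves $P$ only at points within $C/N=o(d)$ of $[b-(1-\varepsilon)d,\ b+d]$, and these points have total weight at most $Cd$. By (5) and $\beta/\alpha\to1$, all of them are covered by (15). Hence
$$|\Lambda(h,P)|\le Cd^{\,r+1}\Gamma\alpha^{-\gamma}\le C(\log\alpha)^{r+1}\alpha^{(r+5)\eta-\gamma}=:e_\alpha\to0,$$
which proves (13).

By (13), the map $(\sigma_k\Lambda(\phi_k,P))_{k\le N}\mapsto\Lambda(h,P)$ is a well-defined linear functional on a subspace of $\ell_\infty^N$, of norm at most $e_\alpha$. The Hahn–Banach theorem gives $v\in\mathbb R^N$ such that
$$\sum_k|v_k|\le e_\alpha,\qquad\Lambda(h-Z_v,P)=0\quad\text{whenever }\deg P\le\alpha . \tag{16}$$

*Step 6. The lower bounds.* We have $Q_{+,\zeta}-Q_{-,\zeta+2v}=2(h-Z_v)$. By (16), these two functions produce the same data whenever both $\zeta$ and $\zeta+2v$ lie in $[-1,1]^N$.

For exact moments take $\zeta=0$. Then $R_\alpha(x)\ge h(x)-C\alpha^{-r}$ on $I$. Now (12), with $\varepsilon\to0$, completes the proof of Theorem 1.

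For empirical moments $v$ depends on $U_1,\dots,U_n$. We therefore average over the family (11), as in Bakhvalov's method for randomized algorithms (see [12]). Choose the sign and $\zeta\in[-1,1]^N$ uniformly, independently of each other and of the $U_i$. Fix an outcome of the $U_i$ in $\mathcal E$. The set of $\zeta$ for which $\zeta+2v$ stays in the cube has probability $\prod_k(1-|v_k|)\ge1-e_\alpha$, and translation preserves volume. Pairing $(+,\zeta)$ with $(-,\zeta+2v)$ shows that the mean error of any procedure at $b$ is at least $(1-e_\alpha)(h(b)-C\alpha^{-r})$.

Integrating over $\mathcal E$ and using (12), we obtain $R_{\alpha,n}\ge(1-o(1))\rho_\alpha$, uniformly in $n\ge\alpha^{7/2}$.

Next compare the quantile functions $c_0t$ and $c_0\{t+c_1n^{-1/2}t(1-t)\}$. For small $c_1>0$ both belong to $\mathcal Q$ for all $n$. The distributions have the same support, and the ratio of their densities is within $2c_1n^{-1/2}$ of $1$. The $\chi^2$ divergence between the laws of the two samples is thus at most $e^{4c_1^2}-1$, so for small $c_1$ their total variation distance is at most $1/2$. The medians differ by $c_0c_1/(4\sqrt n)$. Le Cam's two-point inequality gives $R_{\alpha,n}\ge cn^{-1/2}$ for all $\alpha$ and $n$.

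If $n<\alpha^{7/2}$, then $cn^{-1/2}>c\alpha^{-7/4}\ge\rho_\alpha$ for large $\alpha$. This completes the proof of (3).

Finally, $R_{\alpha,n}$ is nonincreasing in $\alpha$, so $R_{\alpha_n,n}\to0$ forces $\alpha_n\to\infty$. By (3), the rate $n^{-1/2}$ is then equivalent to $\log\alpha_n/\alpha_n=O(n^{-1/(2r)})$, and this is equivalent to the stated condition. ∎

## Examples

The logarithmic loss is not caused by jumps of $Q$ or by heavy tails. To see this we take $r=2$ and $s=1$.

**Example 1.** *Distributions close to the uniform one.* Let $\psi_\alpha=h-Z_v$ be given by (16) for exact moments. It belongs to $C^\infty[0,1]$, vanishes at $0$ and $1$, and is orthogonal to all polynomials of degree at most $\alpha$. The estimates of Step 4 show that $\sup_{[0,1]}|\psi_\alpha'|\to0$ and that $\|\psi_\alpha''\|_\delta\le M$ for large $\alpha$.

Hence $Q(t)=t+\psi_\alpha(t)$ is the quantile function of a $C^\infty$ density on $[0,1]$, and this density tends to $1$ uniformly. Its transformed moments of orders $0,\dots,\alpha$ are exactly those of the uniform distribution. Nevertheless, by (12),
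$$Q(b)-b\ge\big\{(1-\varepsilon)(1-2\varepsilon)^2-o(1)\big\}\,\frac{2M\delta(1-\delta)}{\pi^2}\,\frac{\log^2\alpha}{\alpha^2}. \tag{17}$$

**Example 2.** *One distribution for infinitely many $\alpha$.* Let $A_\alpha$ be any sequence of procedures, where $A_\alpha$ uses the exact moments of orders $0,\dots,\alpha$. Let $\varepsilon_\alpha$ be any positive numbers tending to $0$. We construct a single *df* $F$ with a continuous positive density on $[0,1]$ and with $Q\in C^2(I)$, the second derivative being one-sided at the endpoints of $I$, such that
$$\limsup_{\alpha\to\infty}\frac{|A_\alpha(m_F^+)(b)-Q(b)|}{\varepsilon_\alpha(\log\alpha/\alpha)^2}=\infty . \tag{18}$$

Choose large $\alpha_1<\alpha_2<\dots$ with
$$\sup_{[0,1]}|\psi'_{\alpha_j}|\le\tfrac12,\qquad\varepsilon_{\alpha_j}\le4^{-j},\qquad0<\psi_{\alpha_{j+1}}(b)\le\tfrac12\psi_{\alpha_j}(b).$$
For signs $\xi_j=\pm1$ put
$$Q(t)=t+\sum_{j\ge1}\xi_j2^{-j}\psi_{\alpha_j}(t).$$
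The series converges in $C^1[0,1]$ and in $C^2(I)$, and $1/2\le Q'\le3/2$.

The terms with indices $j,j+1,\dots$ do not affect the moments of orders up to $\alpha_j$. So $A_{\alpha_j}(m_F^+)(b)$ depends only on $\xi_1,\dots,\xi_{j-1}$. Choose $\xi_j$ recursively so that the $j$-th partial sum at $b$ differs from this number by at least $2^{-j}\psi_{\alpha_j}(b)$. The later terms contribute at most one third of that amount, and (18) follows from (17).

With $\varepsilon_\alpha=(\log\alpha)^{-2}$ we conclude that no sequence of procedures has error $O(\alpha^{-2})$ on $I$ for every such $F$, even if the constant is allowed to depend on $F$.

## REFERENCES

1. Hosking J.R.M. (1990) L-moments: analysis and estimation of distributions using linear combinations of order statistics. *J. Roy. Statist. Soc. B*, 52: 105-124.
2. Mnatsakanov R.M., Sborshchikovi A. (2017) Recovery of a quantile function from moments. *J. Comput. Appl. Math.*, 315: 354-364.
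3. Sborshchikovi A. (2017) On nonparametric quantile function estimation using transformed moments. *Bull. Georg. Natl. Acad. Sci.*, 11, no. 3.
4. Mnatsakanov R.M., Hakobyan A.S. (2009) Recovery of distributions via moments. *IMS Lecture Notes–Monograph Series*, 57: 252-265.
5. Schindl K., Fry J., Gunsilius F., Wasserman L. (2026) Parallel trends as a spectrum. *arXiv:2610.31978*.
6. Gottlieb D., Shu C.-W. (1997) On the Gibbs phenomenon and its resolution. *SIAM Review*, 39: 644-668.
7. Tadmor E. (2007) Filters, mollifiers and the computation of the Gibbs phenomenon. *Acta Numerica*, 16: 305-378.
8. Adcock B., Hansen A.C., Shadrin A. (2014) A stability barrier for reconstructions from Fourier samples. *SIAM J. Numer. Anal.*, 52: 125-139.
9. Abramowitz M., Stegun I.A., eds. (1964) Handbook of Mathematical Functions. *National Bureau of Standards, Washington*.
10. Charlier C., Deaño A. (2018) Asymptotics for Hankel determinants associated to a Hermite weight with a varying discontinuity. *SIGMA*, 14: 018.
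11. Massart P. (1990) The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18: 1269-1283.
12. Novak E. (1988) Deterministic and Stochastic Error Bounds in Numerical Analysis. *Lecture Notes in Mathematics 1349, Springer, Berlin*.
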